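\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{result}[theorem]{Result}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\title[Fluctuation of eigenvalues of symmetric circulant matrices]{Fluctuation of polynomial eigenvalue statistics of symmetric circulant matrices: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, with no combinatorial enumeration, of the limit theorem for $\frac{1}{\sqrt n}\Tr Q(SC_n)$. Here $Q$ is a real polynomial and $SC_n$ is the symmetric circulant matrix with inputs $X_i/\sqrt n$, where the $X_i$ are independent and standardized, with a common fourth moment and uniformly bounded moments of each order. The centred statistic converges in law to a Gaussian variable plus an independent multiple of the diagonal input $X_0$. This is the theorem of Maurya and Saha with two necessary corrections: the $X_0$ term need not be Gaussian, and the rest of the variance carries a factor $2$.
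\end{abstract}

\maketitle

\noindent{\bf Keywords:} Symmetric circulant matrix, linear eigenvalue statistics, central limit theorem, Stein's method, Hermite polynomials.

\section{Introduction and main results}

Given an $n\times n$ matrix with eigenvalues $\lambda_1,\ldots,\lambda_n$ and a test function $f$, the sum
$$\sum_{k=1}^n f(\lambda_k)$$
is called a linear eigenvalue statistic. Its fluctuations are understood for many random matrix models. See \cite{jonsson} and \cite{lytova} for sample covariance and Wigner matrices, and \cite{chatterjee09} and \cite{liu} for Toeplitz matrices.

For symmetric circulant matrices with Gaussian entries, Adhikari and Saha \cite{adhikari} proved a central limit theorem (CLT) in total variation. Maurya and Saha \cite{ms} treated general independent entries and polynomial test functions by the method of moments. Their argument has separate trace formulas for odd and even $n$, enumerates matchings to find the covariance, and bounds the number of clusters of index vectors to control the higher moments. Kiran Kumar, Maurya and Saha \cite{kms24} extended this approach to a large class of patterned matrices, obtaining a CLT for even monomials and, for identically distributed entries, the limiting moments for odd monomials. Time-dependent versions, also combinatorial, are in \cite{bms} and \cite{kms26}. Here we replace all the counting by one induction on the degree and one approximate integration by parts formula.

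The symmetric circulant matrix with input sequence $\{x_i\}_{i\ge0}$ is
$$
SC_n=\begin{pmatrix}
x_0&x_1&x_2&\cdots&x_2&x_1\\
x_1&x_0&x_1&\cdots&x_3&x_2\\
\vdots&\vdots&\vdots&\ddots&\vdots&\vdots\\
x_1&x_2&x_3&\cdots&x_1&x_0
\end{pmatrix},
$$
with $(i,j)$ entry $x_{\min\{|i-j|,\,n-|i-j|\}}$. Throughout, $x_i=X_i/\sqrt n$, where $X_0,X_1,\ldots$ are independent real random variables such that
\begin{equation}\label{eq:cond}
\begin{gathered}
\E X_i=0\quad(i\ge0),\qquad \E X_i^2=1,\quad \E X_i^4=\mu_4\quad(i\ge1),\\
\sup_{i\ge1}\E|X_i|^k=\alpha_k<\infty\quad(k\ge3).
\end{gathered}
\end{equation}
These are the assumptions of \cite{ms}, except that we do not prescribe the second and fourth moments of $X_0$. For a real polynomial $Q$, put
$$w_Q=\frac1{\sqrt n}\bigl\{\Tr Q(SC_n)-\E\Tr Q(SC_n)\bigr\},$$
and write $w_p$ when $Q(x)=x^p$.

Let $Z$ be a standard Gaussian variable independent of the inputs, and let $\gamma(P)=\E P(Z)$. The monic Hermite polynomials $H_0=1$, $H_1=x$, $H_2=x^2-1,\ldots$ satisfy
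\begin{equation}\label{eq:hermite}
H_r'=rH_{r-1},\qquad H_r=xH_{r-1}-H_{r-1}',\qquad \gamma(H_rH_s)=r!\,\delta_{rs}.
\end{equation}
We expand $Q=\sum_r c_rH_r$, so that $c_r=\gamma(Q^{(r)})/r!$, and set
$$s_Q^2=2(\mu_4-1)c_2^2+2\sum_{r\ge3}r!\,c_r^2 .$$
The coefficients of $x^p$ are $c_{p,r}=\binom pr\E Z^{p-r}$ for $r\le p$, and $c_{p,r}=0$ for $r>p$. The first theorem gives the limiting covariance.

\begin{theorem}\label{thm:cov}
Suppose \eqref{eq:cond} holds, $p,q\ge1$ and $\E|X_0|^{p+q}<\infty$. Then, as $n\to\infty$, $\Cov(w_p,w_q)$ converges to
\begin{equation}\label{eq:sigma}
\sigma_{p,q}:=c_{p,1}c_{q,1}\,\E X_0^2+2(\mu_4-1)\,c_{p,2}c_{q,2}+2\sum_{r\ge3}r!\,c_{p,r}c_{q,r}.
\end{equation}
In particular, the limit is zero when $p+q$ is odd.
\end{theorem}

The second theorem gives the limiting distribution.

\begin{theorem}\label{thm:clt}
Let $Q(x)=\sum_{k=1}^d a_kx^k$ be a real polynomial of degree $d\ge2$. Suppose \eqref{eq:cond} holds and $\E|X_0|^d<\infty$, as is needed to define $w_Q$. Then, as $n\to\infty$,
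$$w_Q\stackrel{d}{\longrightarrow}c_1X_0+s_QZ,\qquad\text{where } c_1=\E Q'(Z).$$
In particular, if $c_1=0$ (for instance, if $Q$ is even), or if $X_0$ is Gaussian or identically zero, then
$$w_Q\stackrel{d}{\longrightarrow}N(0,\sigma_Q^2),\qquad \sigma_Q^2=\sum_{k,\ell=1}^d a_ka_\ell\,\sigma_{k,\ell}.$$
\end{theorem}

\begin{remark}
These statements differ in two ways from Theorems 1 and 2 of \cite{ms}, by which we always mean the arXiv version of April 2020. Both changes are forced.

(i) In \cite{ms} the limit is stated to be Gaussian for every $Q$. But if all the $X_i$ are uniform random signs, then $\Tr SC_n=\sqrt nX_0$ and $\Tr SC_n^2=n$. So $Q(x)=x+x^2$ gives $w_Q=X_0$ for every $n$. By Cram\'er's theorem that independent summands of a Gaussian variable are Gaussian, Theorem \ref{thm:clt} lists all the cases in which the limit is Gaussian. The special role of the diagonal is familiar for Toeplitz matrices; see \cite{chatterjee09} and \cite{liu}.

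(ii) Under the assumptions of \cite{ms} and for odd $n$,
$$w_2=\frac1{\sqrt n}\Bigl\{X_0^2-1+2\sum_{1\le j<n/2}(X_j^2-1)\Bigr\}$$
has variance $(2-\frac1n)(\mu_4-1)$, whereas formula (5) of \cite{ms} gives the limit $\mu_4-1$. In general, that formula is \eqref{eq:sigma} with $\E X_0^2=1$ and with both factors $2$ omitted. Indeed, its prefactors are the products $c_{p,r}c_{q,r}$, and its inner sums are $r!\sum_s\binom rs h_r(s)$, with $h_r(s)$ the limiting densities of \cite[Result 4]{ms}. The sum $\sum_s\binom rs h_r(s)$ is the limit of $n^{1-r}$ times the number of $r$-tuples of nonzero residues modulo $n$ with sum zero. It therefore equals $1$ for $r\ge2$ and $0$ for $r=1$.
\end{remark}

In Section \ref{sec:cov} we show that the statistic without its diagonal term nearly satisfies Stein's characterization \cite{stein} of the normal law, and we deduce Theorem \ref{thm:cov}. In Section \ref{sec:clt} the same identity gives Theorem \ref{thm:clt}. Beyond elementary probability, we use only Burkholder's inequality.

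The general devices are well known. Deriving a differential equation for the characteristic function goes back to Tikhomirov \cite{tikhomirov}, and Lytova and Pastur \cite{lytova} combined it with approximate integration by parts for Wigner and sample covariance matrices. Resampling one coordinate in Stein's method appears in \cite{chatterjee08}. Our use of Hermite polynomials imitates the Gaussian calculus of \cite{nourdin}, and Lemma \ref{lem:trace} is an elementary analogue of the isotropic law in \cite{knowles}.

\section{Proof of Theorem \ref{thm:cov}}\label{sec:cov}

We begin with notation. Let $S$ be the $n\times n$ cyclic shift and let $\tau=\frac1n\Tr$. A real circulant is a matrix $A=\sum_{a\in\mathbb Z_n}u_aS^a$ with real $u_a$, and we put $|A|=(\sum_a u_a^2)^{1/2}$. Circulants commute, and
\begin{equation}\label{eq:inner}
\tau(AA')=\sum_a u_au'_{-a},\qquad\text{so that}\quad|\tau(AA')|\le|A|\,|A'|.
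\end{equation}
From now on the index $j$ runs over $1\le j\le n/2$. Put $B_j=S^j+S^{-j}$ for $j<n/2$, and $B_{n/2}=S^{n/2}$ if $n$ is even. Then
$$SC_n=\frac{X_0}{\sqrt n}I+C,\qquad\text{where}\quad C=\frac1{\sqrt n}\sum_jX_jB_j.$$
We also need the matrix
$$M=\frac1n\sum_jB_j^2-I=\frac1n\Bigl(\sum_{a\in\mathbb Z_n:\,2a\ne0}S^{2a}-I\Bigr).$$
Reading off coefficients, we see that
\begin{equation}\label{eq:det}
|AB_j|\le2|A|,\qquad\sum_j\tau(AB_j)^2\le2|A|^2,\qquad|M|\le2n^{-1/2}.
\end{equation}
Write $\partial_j=\partial/\partial X_j$. For a polynomial $P$ and a deterministic circulant $A$, commutativity gives
\begin{equation}\label{eq:deriv}
\partial_j^r\,\tau\bigl(AP(C)\bigr)=n^{-r/2}\,\tau\bigl(AB_j^rP^{(r)}(C)\bigr).
\end{equation}

For a random variable $U$, the notation $U=O(\varepsilon)$ means that $\|U\|_k=(\E|U|^k)^{1/k}\le K_k\varepsilon$ for every finite $k\ge1$. The constants may depend on the polynomials involved and on the moment bounds in \eqref{eq:cond}, but never on $n$, $j$ or $A$. Such bounds can be multiplied, by H\"older's inequality, and they are preserved by conditional expectation. We write $\E_j$ for integration over $X_j$ alone, and $\Delta_jU=U-\E_jU$.

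\begin{result}[Burkholder {\cite[Theorem 3.2]{burkholder}}]
For $2\le k<\infty$ there is a constant $b_k$ such that every finite martingale difference sequence $(D_j)$ satisfies $\|\sum_jD_j\|_k^2\le b_k\|\sum_jD_j^2\|_{k/2}$.
\end{result}

If $U$ is a polynomial in the $X_j$, then $U-\E U$ is the sum of the martingale differences $D_j=\E[\Delta_jU\mid X_1,\ldots,X_j]$. The triangle inequality and Jensen's inequality then give
\begin{equation}\label{eq:burk}
\|U-\E U\|_k^2\le b_k\sum_j\|\Delta_jU\|_k^2 .
\end{equation}

\begin{lemma}\label{lem:taylor}
Let $U$ be a polynomial of bounded degree in $X_1,X_2,\ldots$, and fix $j$. If $\partial_j^rU=O(\varepsilon)$ for all $r\ge2$, then
$$\Delta_jU=X_j\partial_jU+O(\varepsilon)\qquad\text{and}\qquad\E_j[X_jU]=\partial_jU+O(\varepsilon).$$
\end{lemma}

\begin{proof}
Let $U^*$ be obtained from $U$ by replacing $X_j$ with an independent copy $X_j^*$. The finite Taylor expansion gives $U^*=U+(X_j^*-X_j)\partial_jU+O(\varepsilon)$. Integrating over $X_j^*$ gives the first claim. Multiplying by $X_j^*$ before integrating gives the second.
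\end{proof}

The next lemma takes the place of a trace formula.

\begin{lemma}\label{lem:trace}
For every real polynomial $P$ and every deterministic real circulant $A$,
$$\tau\bigl(AP(C)\bigr)=\gamma(P)\,\tau(A)+O\bigl(n^{-1/2}|A|\bigr).$$
\end{lemma}

\begin{proof}
We use induction on the degree. The claim is trivial for constants, so by linearity we may assume that $P(x)=xg(x)$ and $|A|=1$. Put
$$U=\tau\bigl(AP(C)\bigr)=n^{-1/2}\sum_jX_jT_j,\qquad T_j=\tau\bigl(AB_jg(C)\bigr).$$
By \eqref{eq:det}, \eqref{eq:deriv} and the induction hypothesis, $\partial_j^rU$ and $\partial_j^rT_j$ are $O(n^{-1})$ for $r\ge2$, while
\begin{align*}
\partial_jU&=n^{-1/2}\gamma(P')\,\tau(AB_j)+O(n^{-1}),\\
\partial_jT_j&=n^{-1/2}\gamma(g')\,\tau(AB_j^2)+O(n^{-1}).
\end{align*}
The first part of Lemma \ref{lem:taylor} gives $\Delta_jU=O(n^{-1/2}|\tau(AB_j)|+n^{-1})$. Hence $U-\E U=O(n^{-1/2})$, by \eqref{eq:burk} and \eqref{eq:det}. The second part, applied to each $T_j$, gives
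$$\E U=\frac{\gamma(g')}{n}\sum_j\tau(AB_j^2)+O(n^{-1/2})=\gamma(g')\bigl\{\tau(A)+\tau(AM)\bigr\}+O(n^{-1/2}).$$
Finally, $|\tau(AM)|\le2n^{-1/2}$, and $\gamma(g')=\gamma(xg)=\gamma(P)$ by Gaussian integration by parts.
\end{proof}

For any real polynomial $Q$, define
$$W_Q=\sqrt n\,\bigl\{\tau(Q(C))-\gamma(Q)\bigr\}.$$
This variable is independent of $X_0$, and $W_Q=O(1)$ by Lemma \ref{lem:trace}.

\begin{lemma}\label{lem:stein}
Let $h:\mathbb R\to\mathbb C$ be a $C^2$ function with $|h(0)|,\|h'\|_\infty,\|h''\|_\infty\le L$. Then
$$\E[W_Q\,h(W_Q)]=s_Q^2\,\E h'(W_Q)+O(n^{-1/2}),$$
where the constant depends on $h$ only through $L$.
\end{lemma}

\begin{proof}
Write $W=W_Q$, $f=\sum_{r\ge3}c_rH_r$ and $g=\sum_{r\ge3}c_rH_{r-1}$. By \eqref{eq:hermite},
$$f=xg-g',\qquad\gamma(g)=\gamma(g')=\gamma(f')=\gamma(f'')=0,\qquad\gamma(gf')=\sum_{r\ge3}r!\,c_r^2.$$
Put
$$U_j=\tau\bigl(B_jg(C)\bigr),\qquad V_j=\tau\bigl(B_jf'(C)\bigr),\qquad Y_j=\frac{c_2}{\sqrt n}\,\tau(B_j^2)\,(X_j^2-1).$$
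Since $\tau(C)=0$, $\tau(C^2)=\frac1n\sum_j\tau(B_j^2)X_j^2$ and $\sum_j\tau(B_j^2)=n-1$, we have
\begin{equation}\label{eq:W}
W=\sqrt n\,\tau(f(C))+\sum_jY_j-c_2n^{-1/2}.
\end{equation}
Lemma \ref{lem:trace}, formula \eqref{eq:deriv} and the four vanishing Gaussian means show that
\begin{equation}\label{eq:sizes}
U_j,\,V_j,\,Y_j=O(n^{-1/2}),\qquad\partial_j^rU_j,\ \partial_j^rV_j=O(n^{-1})\quad(r\ge1).
\end{equation}
Let $J=\{j:j\ne n/2,\ j\ne n/3\}$. For $j\in J$ we have $\tau(B_j^2)=2$ and $\tau(B_j^3)=0$, so Lemma \ref{lem:trace} gives $\partial_j^2U_j=n^{-1}\tau(B_j^3g''(C))=O(n^{-3/2})$. The higher derivatives obey the same bound, because of the factor $n^{-r/2}$ in \eqref{eq:deriv}. Thus, by Lemma \ref{lem:taylor},
\begin{equation}\label{eq:ibp}
\E_j[X_jU_j]=\partial_jU_j+O(n^{-3/2})\qquad(j\in J).
\end{equation}

\medskip
\noindent\textbf{Step 1.} We split $W$ into terms which are each centred in one variable. Note that $\sum_jX_jU_j=\sqrt n\,\tau(Cg(C))$ and
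$$\sum_j\partial_jU_j=\sqrt n\,\tau\bigl((I+M)g'(C)\bigr)=\sqrt n\,\tau(g'(C))+O(n^{-1/2}),$$
where we used Lemma \ref{lem:trace} with $A=M$. As $f=xg-g'$, equation \eqref{eq:W} becomes
$$W=\sum_j(X_jU_j-\partial_jU_j+Y_j)+O(n^{-1/2}).$$
At most two indices lie outside $J$, and their terms are $O(n^{-1/2})$. So \eqref{eq:ibp} gives
\begin{equation}\label{eq:split}
W=\sum_{j\in J}\eta_j+O(n^{-1/2}),\qquad\text{where }\ \eta_j=\Delta_j(X_jU_j)+Y_j\ \text{ and }\ \E_j\eta_j=0.
\end{equation}

\medskip
\noindent\textbf{Step 2.} For $j\in J$ put $\Gamma_j=\E_j[\eta_j\,\Delta_jW]$. We show that
\begin{equation}\label{eq:gamma}
\sum_{j\in J}\Gamma_j=s_Q^2+O(n^{-1/2}).
\end{equation}
The derivative of $\sqrt n\,\tau(f(C))$ in $X_j$ is $V_j$. Hence Lemma \ref{lem:taylor} and \eqref{eq:W}--\eqref{eq:ibp} give
\begin{equation}\label{eq:first}
\eta_j=X_jU_j+Y_j+O(n^{-1}),\qquad\Delta_jW=X_jV_j+Y_j+O(n^{-1}).
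\end{equation}
By Lemma \ref{lem:taylor} and \eqref{eq:sizes}, $U_j$ and $V_j$ differ by $O(n^{-1})$ from $\E_jU_j$ and $\E_jV_j$, which do not involve $X_j$. We make this replacement in \eqref{eq:first}, integrate the product over $X_j$, and undo the replacement. The outcome is
$$\Gamma_j=U_jV_j+\frac{2c_2\,\E X_j^3}{\sqrt n}\,(U_j+V_j)+\frac{4c_2^2(\mu_4-1)}{n}+O(n^{-3/2}).$$
We sum the three terms over $J$ in turn.

For $j\in J$, the coefficients of $S^{\pm j}$ in the symmetric circulants $g(C)$ and $f'(C)$ are $U_j/2$ and $V_j/2$. Each matrix has at most four other coefficients, and these are $O(n^{-1/2})$ by Lemma \ref{lem:trace}. So \eqref{eq:inner} and Lemma \ref{lem:trace} yield
$$\sum_{j\in J}U_jV_j=2\tau\bigl(g(C)f'(C)\bigr)+O(n^{-1})=2\sum_{r\ge3}r!\,c_r^2+O(n^{-1/2}).$$
The second terms add up to $\tau\bigl(A\,(g+f')(C)\bigr)$, where $A=2c_2n^{-1/2}\sum_{j\in J}(\E X_j^3)B_j$. Since $|A|=O(1)$ and $\gamma(g+f')=0$, this is $O(n^{-1/2})$ by Lemma \ref{lem:trace}. The third terms add up to $2c_2^2(\mu_4-1)+O(n^{-1})$. This proves \eqref{eq:gamma}.

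\medskip
\noindent\textbf{Step 3.} By \eqref{eq:first}, $\eta_j$ and $\Delta_jW$ are $O(n^{-1/2})$, and so $\Gamma_j=O(n^{-1})$. Taylor's formula gives
$$h(W)=h(\E_jW)+h'(\E_jW)\,\Delta_jW+O(n^{-1}),\qquad h'(\E_jW)=h'(W)+O(n^{-1/2}).$$
Since $\E_j\eta_j=0$ and $\E_jW$ does not involve $X_j$, it follows that
$$\E[\eta_jh(W)]=\E[\Gamma_jh'(\E_jW)]+O(n^{-3/2})=\E[\Gamma_jh'(W)]+O(n^{-3/2}).$$
Summing over $j\in J$ and using \eqref{eq:split}, \eqref{eq:gamma} and $h(W)=O(1)$, we obtain the lemma.
\end{proof}

It remains to restore the diagonal. Let $Q$ have degree $d$ and suppose $\E|X_0|^d<\infty$. Expanding $Q(C+n^{-1/2}X_0I)$, we get
$$\sqrt n\,\bigl\{\tau(Q(SC_n))-\gamma(Q)\bigr\}=W_Q+\sum_{r=1}^d\frac{n^{(1-r)/2}}{r!}\,\tau\bigl(Q^{(r)}(C)\bigr)X_0^r.$$
By Lemma \ref{lem:trace}, $\tau(Q'(C))=c_1+O(n^{-1/2})$ and the other traces in the sum are $O(1)$. By Lemma \ref{lem:stein} with $h=1$, $\E W_Q=O(n^{-1/2})$. Subtracting expectations therefore gives
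\begin{equation}\label{eq:diag}
w_Q=W_Q+c_1X_0+\sum_{r=0}^dR_rX_0^r,\qquad R_r=O(n^{-1/2}),
\end{equation}
where $(W_Q,R_0,\ldots,R_d)$ is independent of $X_0$. The bound on the deterministic term $R_0$ also depends on $\E|X_0|^d$.

\begin{proof}[Proof of Theorem \ref{thm:cov}]
Multiply the expansions \eqref{eq:diag} for $x^p$ and $x^q$ and take expectations. No power of $X_0$ above $p+q$ occurs, so by independence
$$\Cov(w_p,w_q)=c_{p,1}c_{q,1}\,\E X_0^2+\E[W_{x^p}W_{x^q}]+o(1).$$
Lemma \ref{lem:stein} with $h(x)=x$ gives $\E W_Q^2\to s_Q^2$ for every $Q$. As $W_Q$ is linear in $Q$, polarization gives
$$\E[W_{x^p}W_{x^q}]\longrightarrow2(\mu_4-1)\,c_{p,2}c_{q,2}+2\sum_{r\ge3}r!\,c_{p,r}c_{q,r},$$
and so $\Cov(w_p,w_q)\to\sigma_{p,q}$. The last assertion holds because $c_{p,r}=0$ when $p-r$ is odd.
\end{proof}

\section{Proof of Theorem \ref{thm:clt}}\label{sec:clt}

We now apply Lemma \ref{lem:stein} to exponentials.

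\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $\psi_n(t)=\E e^{itW_Q}$. Taking $h(x)=e^{itx}$, we get
$$\psi_n'(t)=i\,\E[W_Qe^{itW_Q}]=-s_Q^2\,t\,\psi_n(t)+O(n^{-1/2}),$$
uniformly for $t$ in bounded intervals. Thus the function $e^{s_Q^2t^2/2}\psi_n(t)$ equals $1$ at $t=0$, and its derivative tends to zero uniformly on bounded intervals. Hence $\psi_n(t)\to e^{-s_Q^2t^2/2}$ for every $t$, that is, $W_Q\stackrel{d}{\longrightarrow}s_QZ$.

In \eqref{eq:diag}, $W_Q$ is independent of $X_0$ and the last sum tends to zero in probability. Therefore
$$w_Q\stackrel{d}{\longrightarrow}c_1X_0+s_QZ.$$
If $c_1=0$, or if $X_0$ is Gaussian or zero, this limit is centred Gaussian with variance $c_1^2\,\E X_0^2+s_Q^2$. Since $c_r=\sum_ka_kc_{k,r}$, this variance equals $\sum_{k,\ell}a_ka_\ell\,\sigma_{k,\ell}$.
\end{proof}

\end{document}
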